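# ESTIMATION OF DIRECTIONAL DERIVATIVES OF NONCONVEX CYCLE TIMES UNDER A LATTICE OR A DENSITY CONDITION

Claude

*Autonomous unpublished manuscript*

We study the cycle time of monotone, additively homogeneous recursions with stationary ergodic inputs, assuming neither convexity nor regeneration. The recursion is Lipschitz and directionally differentiable, first moments are finite, and the differences between coordinates are tight. For min-max-plus recursions with integer durations at the nominal parameter, and tightness uniform near it, we prove that the cycle time is directionally differentiable. The sample-path derivative can then be wrong in every coordinate. When the differences are bounded, however, a *minimax over finitely many initial states* is strongly consistent. For arbitrary durations, directional differentiability follows if *one* activity has a conditional density and affects the cycle time to first order. In that case the sample-path derivative is consistent from the stationary state and, for min-max-plus recursions, from any fixed state. With neither condition the conclusion can fail: a six-dimensional recursion driven by a fair coin has no right derivative for a residual set of values of one duration.

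*Key words.* Perturbation analysis, directional derivatives, cycle time, min-max-plus systems, topical maps.

**1. Introduction.** The throughput of a production line or a closed network is usually tuned by simulation, and the tuning requires derivatives. Many such systems obey a recursion

$$X_{n+1}=\varphi(X_n,\theta,U_n),\tag{1.1}$$

where $X_n\in\mathbb R^K$ lists event epochs, $\theta\in\mathbb R^m$ is a parameter and $U_n$ is a random input. Delaying one event never advances another, and moving the time origin moves all epochs alike. The quantity of interest is the *cycle time* $\gamma(\theta)=\lim_n n^{-1}\max_iX_n^i$, the reciprocal of the throughput. Perturbation analysis estimates its derivative by differentiating $X_n^i/n$. Does $\gamma$ have a derivative, and does this procedure find it?

When durations have atoms, both questions must be asked of *directional* derivatives, because kinks can be dense (Shapiro and Wardi 1994, Cao, Gong and Wardi 1995). The general answers known to us rest on one of two mechanisms. The first is convexity (Hu 1992, Glynn 1992, Robinson 1995, Plambeck et al. 1996). At a kink it only places limits of sample subgradients inside the subdifferential. Moreover, it is typically lost once an event waits for the *first* of several others, as at a multiserver station.

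The second mechanism is that old perturbations cease to matter. They may merge (Cao 1987), contract (Bolte, Pauwels and Vaiter 2022), or vanish at regeneration epochs (Glasserman 1993). Homem-de-Mello (2001), our starting point, carried the last approach to kinks. He obtained consistent estimators of directional derivatives and subdifferentials of steady-state means when the sample functions regenerate on neighborhoods of the nominal parameter $\theta_0$. For cycle times, the related memory loss property of Mairesse (1997) underlies the analyticity results of Baccelli and Hong (2000).

In this paper we treat cycle times without either mechanism. Throughout, the inputs are stationary and ergodic, $\varphi$ is Lipschitz and directionally differentiable, first moments are finite, and the differences $X_n^i-X_n^j$ are tight at $\theta_0$.

Our main result, Theorem 4.1, concerns recursions built from minima, maxima and added durations. It assumes that the durations are integers at $\theta_0$ and that tightness is uniform near $\theta_0$. After a change of unit, any model with finitely many rational durations has integer durations. We prove that $\gamma$ is then directionally differentiable. Let $D_n(x;d)$ be the derivative in direction $d$ of the trajectory started at $x$. Every coordinate of $D_n(x;d)/n$ may converge to a wrong value. Nevertheless, if the differences are bounded by $R$ near $\theta_0$, then w.p.1

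$$\gamma'(\theta_0;d)=\lim_{n\to\infty}\frac1n\min_{x\in\Lambda}\max_iD_n^i(x;d)=\lim_{n\to\infty}\frac1n\max_{x\in\Lambda}\min_iD_n^i(x;d),\tag{1.2}$$

where $\Lambda=\{0,\dots,\lfloor 5R\rfloor\}^K$. The reason is that a small perturbation moves the system slowly through its many steady states. We show that this motion has a rest point, at which sample-path derivatives are correct.

Theorem 5.1 allows arbitrary durations and general monotone homogeneous maps. It requires one activity that has a conditional density and affects $\gamma$ to first order. The other activities may have atoms and create kinks. Directional derivatives then exist and are consistently estimated from the stationary state, and from any fixed state in the min-max-plus case. Finally, we show that a coin-driven system satisfying neither condition can fail to be directionally differentiable.

Section 2 fixes the setting and constructs a stationary solution, and §3 derives bounds from it. The two theorems are proved in §§4 and 5. Section 6 contains the examples and §7 some open questions.

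**2. Setting and standing assumptions.** For $x\in\mathbb R^K$, let $\max x$ and $\min x$ be its extreme coordinates, $\operatorname{sp}(x)=\max x-\min x$ its *spread*, and $\|x\|$ its sup-norm. Inequalities are componentwise, and a scalar is added to every coordinate. A map $f$ is *topical* if it is nondecreasing and $f(x+c)=f(x)+c$ for scalars $c$. Then

$$\min(x-y)\le f(x)-f(y)\le\max(x-y),\tag{2.1}$$

so $f$ increases neither $\|x-y\|$ nor $\operatorname{sp}(x-y)$. A map is *min-max-plus* if each component is formed by maxima and minima from finitely many *terms* $x^j+c$. Directional derivatives are one-sided. Our functions are Lipschitz, so these derivatives are continuous in the direction and obey the chain rule.

The inputs $\{U_n\}_{n\in\mathbb Z}$ are stationary and ergodic, with values in a standard Borel space. They are the coordinates of $\omega\in\Omega$, and $T$ is the shift. All data are measurable in the inputs.

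ASSUMPTION A1. Each $\varphi(\cdot,\theta,u)$ is topical, $\varphi(\cdot,\cdot,u)$ is directionally differentiable at every $(x,\theta_0)$, and
$$\|\varphi(x,\theta,u)-\varphi(x,\theta',u)\|\le M(u)|\theta-\theta'|.$$
Both $M(U_0)$ and $\|\varphi(0,\theta_0,U_0)\|$ are integrable.

Let $X_n(x,\theta)$ solve (1.1) with $X_0=x$, and put $X_n(x)=X_n(x,\theta_0)$. By Kingman's theorem, $\gamma(\theta)$ exists w.p.1 and is a constant independent of $x$ (Vincent 1997). It is Lipschitz in $\theta$. The derivative $D_n(x;d)$ of $X_n(x,\cdot)$ at $\theta_0$ satisfies

$$D_0=0,\qquad D_{n+1}=\varphi'\big(X_n(x),\theta_0,U_n;\,D_n,d\big).\tag{2.2}$$

The right side is topical in $D_n$, and is unchanged when a scalar is added to $X_n(x)$. Also, $D_n(x;\cdot)$ has Lipschitz constant $\sum_{k<n}M(U_k)$. Hence almost sure convergence of $D_n/n$ for each $d$ implies almost sure locally uniform convergence in $d$.

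ASSUMPTION A2. The sequence $\operatorname{sp}(X_n(0))$ is tight.

Write $F_\omega=\varphi(\cdot,\theta_0,U_0)$ and $F^n_\omega=F_{T^{n-1}\omega}\circ\dots\circ F_\omega$, and similarly for other random maps.

DEFINITION. A *regime* is a random vector $v$ such that $F_\omega v(\omega)=v(T\omega)+\lambda(\omega)$ w.p.1 for some scalar random variable $\lambda$.

Stationary solutions on an enlarged probability space are classical (Anantharam and Konstantopoulos 1997). We need one that is a function of the past. The upper-limit device used here and in §4 comes from deterministic fixed point theory; see Gaubert and Gunawardena (2004).

LEMMA 2.1. *Under* A1 *and* A2 *there is a regime $v$ depending only on $\{U_k:k<0\}$. If $\operatorname{sp}(X_n(0))\le R$ w.p.1 for all $n$, it can be chosen with $\operatorname{sp}(v)\le2R$.*

PROOF. Represent vectors modulo scalars by those with $\min y=0$. The empirical measures of the points $F^n_{T^{-n}\omega}(0)$, $1\le n\le N$, form a tight sequence of random measures depending only on the past. Take a limit point $\mu_\omega$ (Crauel 2002, Theorem 4.4). It depends only on the past, and by continuity $F_\omega$ carries $\mu_\omega$ to $\mu_{T\omega}$ modulo scalars.

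Under $P(d\omega)\mu_\omega(dy)\mu_\omega(dy')$, the variables $\operatorname{sp}(F_\omega y-F_\omega y')\le\operatorname{sp}(y-y')$ have the same law, so they are equal. By (2.1), $\max(F_\omega y-F_\omega y')=\max(y-y')$ almost surely. Put
$$H_\omega(x)=\int\max(x-y')\,\mu_\omega(dy'),$$
where the integrand is bounded by $\|x\|$. For $\mu_\omega$-almost every $y$ we obtain
$$H_{T\omega}(F_\omega y)=H_\omega(y)+\lambda(\omega),\qquad\lambda(\omega)=\int\min(F_\omega y')\,\mu_\omega(dy').$$
The last integrand is almost everywhere a difference of two bounded functions, so $\lambda$ is finite. Let $\nu_\omega$ be the image of $\mu_\omega$ under $y\mapsto y-H_\omega(y)$. Then $G_\omega=F_\omega-\lambda(\omega)$ carries $\nu_\omega$ to $\nu_{T\omega}$.

Let $C(\omega)=\{x:\nu_\omega(\|\cdot-x\|\le r)>1/2\}$, with $r$ so large that $A=\{0\in C\}$ has positive probability. The set $C(\omega)$ has diameter at most $2r$, and $G_\omega C(\omega)\subset C(T\omega)$. Let $z(\omega)$ be the componentwise upper limit of $G^n_{T^{-n}\omega}(0)$ along those $n$ with $T^{-n}\omega\in A$. It is within $2r$ of every point of $C(\omega)$, and monotonicity and continuity give $z(T\omega)\le G_\omega z(\omega)$.

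Thus $G^n_{T^{-n}\omega}z(T^{-n}\omega)$ is nondecreasing in $n$ and stays within $2r$ of $C(\omega)$. Its limit is the required regime. In the bounded case $\operatorname{sp}(z)\le R$, and (2.1) gives $\operatorname{sp}(v)\le2R$. □

**3. Bounds obtained from a regime.** Fix a regime $v$ and a direction $d$, and put $\Phi_\omega=\varphi'(v(\omega),\theta_0,U_0;\cdot,d)$. Then $D_n(v;d)=\Phi^n_\omega(0)$. Kingman's theorem gives constants
$$\rho^+=\lim_n n^{-1}\max D_n(v;d),\qquad\rho^-=\lim_n n^{-1}\min D_n(v;d),$$
with convergence w.p.1 and in mean. We call $v$ *balanced* in direction $d$ if $\rho^+=\rho^-$.

PROPOSITION 3.1. *Under* A1, *all limit points of $[\gamma(\theta_0+td)-\gamma(\theta_0)]/t$ as $t\downarrow0$ lie in $[\rho^-,\rho^+]$. If $v$ is balanced, then $\gamma'(\theta_0;d)$ exists and is w.p.1 the limit of every coordinate of $D_n(v;d)/n$. It is then also the limit of every coordinate of*
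$$\frac{X_n(x,\theta_0+t_nd)-X_n(x)}{nt_n},\tag{3.1}$$
*for any $x$, whenever $t_n\downarrow0$ and $nt_n\to\infty$.*

PROOF. Let $a_n(\varepsilon)=\sup_{0<t\le\varepsilon}t^{-1}\max[X_n(v,\theta_0+td)-X_n(v)]$. Since $X_n(v)$ equals $v\circ T^n$ up to a scalar, (2.1) shows that $a_n(\varepsilon)$ is subadditive. Hence $\lim_na_n(\varepsilon)/n\le\mathbb Ea_L(\varepsilon)/L$ for every $L$.

The left side bounds the difference quotients of $\gamma$ for $t\le\varepsilon$. It also bounds the upper limit of (3.1), because replacing $x$ by $v$ changes the numerator by at most $2\|x-v\|$. As $\varepsilon\downarrow0$, the right side tends to $\mathbb E\max D_L(v;d)/L$ by dominated convergence. Now let $L\to\infty$. The lower bounds are symmetric. □

To study unbalanced regimes we use the backward derivatives $\hat D_n(\omega)=\Phi^n_{T^{-n}\omega}(0)$ and Theorem 1.1 of Gouëzel and Karlsson (2020). That theorem implies the following. If $a(n,\omega)$ is an integrable subadditive cocycle over $T^{-1}$ with finite growth rate $\bar a$, then w.p.1 there are $n_j\to\infty$ and $\delta_k\to0$ such that

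$$a(n_j,\omega)-a(n_j-k,T^{-k}\omega)\ge(\bar a-\delta_k)k\quad\text{for all }j\text{ and }k\le n_j.\tag{3.2}$$

Part (b) below is a case of the multiplicative ergodic theorem of Bousch and Mairesse (2006). We prove the form we use.

LEMMA 3.1. (a) *W.p.1, some coordinate of $\hat D_n/n$ converges to $\rho^+$ and some coordinate converges to $\rho^-$.*

(b) *If $\Phi_\omega$ is min-max-plus, with constants bounded in absolute value by an integrable $M'(\omega)$, then $\hat D_n/n$ converges w.p.1.*

PROOF. (a) By (2.1), $\hat D_n(\omega)\le\hat D_k(\omega)+\max\hat D_{n-k}(T^{-k}\omega)$. Apply (3.2) to $\max\hat D_n$, and choose $i$ attaining the maximum for infinitely many $n_j$. Then $\hat D^i_k\ge(\rho^+-\delta_k)k$ for all $k$. The case of $\rho^-$ is symmetric.

(b) It suffices to show, for each rational $\alpha$, that every coordinate has upper limit at most $\alpha$ or lower limit at least $\alpha$. Subtracting $\alpha$ from $\Phi$, we take $\alpha=0$.

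The backward iterates $W_n$ from $0$ of the maps $y\mapsto\max(0,\Phi_\omega y)$ increase to some $W\in[0,\infty]^K$, and $W(T\omega)=\max(0,\Phi_\omega W(\omega))$. Let $Z=\{i:W^i=\infty\}$. Since $\hat D_n\le W$, coordinates outside $Z$ have upper limit at most $0$. If $Z(\omega)$ is empty then so is $Z(T\omega)$, so by ergodicity we may assume that $Z$ is nonempty w.p.1.

Write each component of $\Phi_\omega$ as a maximum of minima. Then $i\in Z(T\omega)$ exactly when one of its minima involves only variables in $Z(\omega)$. Keeping just those minima defines a topical map $\tilde\Phi_\omega:\mathbb R^{Z(\omega)}\to\mathbb R^{Z(T\omega)}$. Its backward iterates $\tilde D_n$ satisfy $\tilde D_n\le\hat D_n$ on $Z$. It remains to show that the growth rate $\beta$ of $b(n,\omega)=\min\tilde D_n(\omega)$ is nonnegative.

Let $w$ be the largest finite coordinate of $W$, or $0$ if there is none. Then $w\circ T-w\le M'$. By the ergodic theorem, $(w-w\circ T^{-k})/k$ has an almost sure limit, which is $0$ because that is its limit in probability. Hence $(w+2M')\circ T^{-k}=o(k)$.

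Suppose $\beta<0$. Apply (3.2) to $-b$, and choose $C=C(\omega)$ with $(|\beta|-\delta_k)k+C\ge(w+2M')(T^{-k}\omega)$ for all $k\ge0$. For $n=n_j$ and $0\le k\le n$, define
$$y_k=\begin{cases}\tilde D_{n-k}(T^{-k}\omega)-b(n,\omega)+C&\text{on }Z(T^{-k}\omega),\\ W(T^{-k}\omega)&\text{elsewhere.}\end{cases}$$
The coordinates of the first kind are at least $(w+2M')(T^{-k}\omega)$. So the discarded minima do not matter, and $\Phi_{T^{-k}\omega}y_k=y_{k-1}$ on $Z(T^{-k+1}\omega)$. Together with $0\le y_k\le W(T^{-k}\omega)$, this gives $y_{k-1}\ge\max(0,\Phi_{T^{-k}\omega}y_k)$ in all coordinates.

Consequently $W_{n_j}\le y_0$, and the minimum of $y_0$ over $Z(\omega)$ is $C$. Letting $j\to\infty$ contradicts the definition of $Z$. □

**4. Consistent estimators for lattice data.** We now show that integer durations always admit a balanced regime, provided stability persists near $\theta_0$.

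ASSUMPTION B1. The map $\varphi(\cdot,\theta,u)$ is given by a min-max-plus expression whose form may depend on $u$ but not on $\theta$. Each of its constants $c(\theta,u)$ is $M(u)$-Lipschitz in $\theta$, directionally differentiable at $\theta_0$, and an integer at $\theta_0$.

ASSUMPTION B2. The variables $\operatorname{sp}(X_n(0,\theta))$, for $n\ge0$ and $\theta$ in a neighborhood of $\theta_0$, form a tight family.

THEOREM 4.1. *Under* A1, B1 *and* B2, *$\gamma$ is directionally differentiable at $\theta_0$. For each $d$ the following hold w.p.1.*

(a) *For every $x\in\mathbb Z^K$,*
$$\limsup_n n^{-1}\min D_n(x;d)\le\gamma'(\theta_0;d)\le\liminf_n n^{-1}\max D_n(x;d).$$

(b) *There is a random $x^*\in\mathbb Z^K$ such that every coordinate of $D_n(x^*;d)/n$ converges to $\gamma'(\theta_0;d)$.*

(c) *If the spreads in* B2 *are bounded by a constant $R$, then* (1.2) *holds.*

PROOF. Take $v$ and $\lambda$ from Lemma 2.1, and put $\ell=|d|\,\mathbb EM(U_0)$. For a random vector $w$ define
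$$(P_tw)(\omega)=\varphi\big(w(T^{-1}\omega),\theta_0+td,U_{-1}\big)-\lambda(T^{-1}\omega).$$
The operator $P_t$ is monotone, commutes with the addition of constants, and does not increase $\varrho(w,w')=\mathbb E\|w-w'\|$. Moreover $\varrho(P_tw,P_0w)\le\ell t$.

Let $\mathcal L$ be the set of fixed points of $P_0$. They are regimes, and $v\in\mathcal L$. For $w,w'\in\mathcal L$, the variable $\max(w-w')$ does not increase along $T$, so it is constant w.p.1.

*Step 1: Local motion.* Fix $w\in\mathcal L$. Let $\Delta(\omega)$ be the least positive number of the form $w^i-w^j+k$ with $k\in\mathbb Z$. Each coordinate of $F_\omega w$ is a coordinate of $w$ plus an integer. Hence $\Delta\circ T\ge\Delta$, and $\Delta$ is a positive constant. Along the trajectory from $w$, any two quantities compared in a maximum or minimum are therefore equal or at least $\Delta$ apart.

The map $\Phi_\omega$ associated with $w$ is min-max-plus. It is obtained by deleting, in each maximum or minimum, the arguments that do not attain it, and replacing each $c$ by $c'=c'(\theta_0,u;d)$. By Lemma 3.1(b), $\chi_w=\lim\hat D_n/n$ exists. We claim that

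$$P_t^{\lfloor s/t\rfloor}w\longrightarrow w+s\chi_w\quad\text{in }\varrho\text{ as }t\downarrow0,\qquad\text{if }\ell s<\Delta/2.\tag{4.1}$$

Let $n=\lfloor s/t\rfloor$. Replacing each $c(\theta_0+td,u)$ by $c(\theta_0,u)+tc'$ causes a mean error $o(t)$ per step, by dominated convergence, and thus $o(1)$ in total. After this replacement, every intermediate quantity is within $t|d|\sum_{k=1}^nM(U_{-k})$ of its nominal value. This bound tends to $\ell s$ in mean. When it is below $\Delta/2$, no strict comparison is reversed, and the result is exactly $w+t\hat D_n$. The same bound supplies uniform integrability, which proves (4.1).

*Step 2: A flow on the regimes.* For $w\in\mathcal L$, let $Q_sw$ be the $\varrho$-limit of $P_t^{\lfloor s/t\rfloor}w$ as $t\downarrow0$, when it exists. For all $n$,
$$\varrho(P_t^{n+1}w,P_t^nw)\le\varrho(P_tw,w)\le\ell t.$$
This has three consequences. First, $\varrho(P_0P_t^nw,P_t^nw)\le2\ell t$, so $Q_sw\in\mathcal L$. Second, if $Q_sw$ and $Q_r(Q_sw)$ exist, then $Q_{s+r}w$ exists and equals the latter. Third, the set of $s$ for which $Q_sw$ exists is closed, by the Cauchy criterion.

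By (4.1), existence at $s$ implies existence slightly beyond $s$. Thus $Q_s$ is defined on $\mathcal L$ for all $s\ge0$. It is a semigroup of monotone, nonexpansive maps that commute with constants.

*Step 3: A rest point.* By (2.1),

$$\operatorname{sp}(P_t^nw)\le\big[\operatorname{sp}(X_n(0,\theta_0+td))+\operatorname{sp}(w)\big]\circ T^{-n}.\tag{4.2}$$

So B2 makes $\{\operatorname{sp}(Q_sv)\}_{s\ge0}$ tight. The numbers $a(s)=\max(Q_sv-v)$ and $b(s)=\min(Q_sv-v)$ are deterministic, and tightness forces $a(s)-b(s)\le C$ for some constant $C$. They are respectively subadditive and superadditive, and bounded in absolute value by $\ell s$. Hence they have a common growth rate $\alpha$, with $b(s)\le s\alpha\le a(s)$. Setting $\bar Q_s=Q_s-s\alpha$, we obtain $\|\bar Q_sv-v\|\le C$.

In the rest of this step $r$ and $s$ are rational. Let $y_s=\sup_{r\ge s}\bar Q_rv$, taken pointwise. Then $y_s\le P_0y_s$ and $y_s\le v+C$. So $P_0^ny_s$ increases to some $z_s\in\mathcal L$, which is the least element of $\mathcal L$ above $y_s$.

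Since $\bar Q_rz_s$ lies in $\mathcal L$ and dominates $y_{s+r}$, we have $\bar Q_rz_s\ge z_{s+r}$. As $s\to\infty$, $z_s$ decreases to some $z\in\mathcal L$ with $\|z-v\|\le C$ and $\bar Q_rz\ge z$. Therefore $\bar Q_rz$ is nondecreasing in $r$ and stays within $2C$ of $v$. Its limit $v^*\in\mathcal L$ satisfies $Q_rv^*=v^*+r\alpha$.

Comparison with (4.1) shows that every coordinate of $\chi_{v^*}$ equals $\alpha$. Thus $v^*$ is balanced, and Proposition 3.1 gives $\gamma'(\theta_0;d)=\alpha$.

*Step 4: Rounding.* Let $\xi=v^*-\min v^*$ and $x^*=\lfloor\xi\rfloor$. The floor function commutes with maxima, minima and the addition of integers. Hence if $q$ is any intermediate quantity in the computation started from $\xi$, its counterpart started from $x^*$ is $\lfloor q\rfloor$. Write $\{q\}$ for the fractional part of $q$ and $q'$ for its derivative.

Let $\Delta$ be the constant of Step 1 for $v^*$. Because $v^*$ is balanced, we can choose $N=N_n=o(n)$ with
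$$N\Delta>\operatorname{sp}(D_k(v^*;d))+2|d|M(U_k)\quad\text{for all }k<n.$$
Run recursion (2.2) for the trajectory from $x^*$, but start it at $N\{\xi\}$ instead of $0$. We claim that up to time $n$ it assigns the value $N\{q\}+q'$ to $\lfloor q\rfloor$.

Adding a constant preserves this property. At a maximum, the recursion compares the arguments with the largest integer part. Their fractional parts are equal or at least $\Delta$ apart, while their derivatives differ by less than $N\Delta$. So it selects the largest $q$ and, among ties, the largest $q'$, as required. Minima are symmetric.

By nonexpansiveness, $\|D_n(x^*;d)-D_n(v^*;d)\|\le2N=o(n)$. This proves (b).

*Step 5: Other initial states.* Let $x\in\mathbb Z^K$. The integers $\min(X_n(x)-X_n(x^*))$ are nondecreasing and bounded, so they equal some $e$ from some time $k$ on. Restart both trajectories from their states at time $k$, using the parameter $\theta_0+td$. By (2.1), their difference remains at least $e$.

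At time $n$ some coordinate of the difference equals $e$ for $t=0$, so its right derivative in $t$ is nonnegative. Restarting changes the derivatives by amounts bounded in $n$. Hence $\max D_n(x;d)\ge\min D_n(x^*;d)-O(1)$. This and the symmetric argument prove (a).

Finally, suppose the spreads are bounded by $R$. By (4.2), applying $Q_s$ or $\lim_nP_0^n$ raises a uniform bound on the spread by at most $R$. Suprema and limits do not raise it. Thus $v$, $y_s$, $z$ and $v^*$ have spreads at most $2R$, $3R$, $4R$ and $5R$. So $x^*\in\Lambda$, and (c) follows from (a) and (b). □

REMARK. One need not always search all of $\Lambda$. By (a), each run from an integer state asymptotically brackets the derivative. If its coordinates agree in the limit, their common value is correct.

**5. One activity with a density.** We now drop B1 and B2 and single out one activity. At $\theta_0$ it starts at an epoch $h(x)$ and lasts $S_n$.

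ASSUMPTION C1. The input is $U_n=(S_n,V_n)$ with $S_n$ real, and
$$\varphi(x,\theta_0,U_n)=g\big(x,\;h(x,V_n)+S_n,\;V_n\big),$$
where $h(\cdot,V_n):\mathbb R^K\to\mathbb R$ and $g(\cdot,V_n):\mathbb R^{K+1}\to\mathbb R^K$ are topical and directionally differentiable. For each $n$, the vector $(S_0,\dots,S_{n-1})$ has a conditional density given all other components of $\omega$.

The last condition holds, for instance, if the $S_n$ are iid with a density and independent of $\{V_n\}$. The density may be rough, and $g$ may ignore $S_n$ for some values of $V_n$. Let $\tilde\gamma(\sigma)$ be the cycle time at $\theta_0$ when every $S_n$ is replaced by $S_n+\sigma$. Let $v$ be the regime of Lemma 2.1.

THEOREM 5.1. *Under* A1, A2 *and* C1, *the derivative $\kappa=\tilde\gamma'(0)$ exists. If $\kappa>0$, then $\gamma$ is directionally differentiable at $\theta_0$ and the following hold.*

(a) *The regime $v$ is balanced in every direction. Hence every coordinate of $D_n(v;d)/n$, and of* (3.1), *converges to $\gamma'(\theta_0;d)$ w.p.1.*

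(b) *For every $x$, $\operatorname{sp}(X_n(x)-X_n(v))\to0$ w.p.1.*

(c) *If $g$ and $h$ are min-max-plus, then for every fixed $x$, every coordinate of $D_n(x;d)/n$ converges to $\gamma'(\theta_0;d)$ w.p.1.*

The idea is that an unbalanced system has a fast part and a slow part, and one occurrence of the activity cannot influence both. A density, however, forces its average influence to be the same everywhere. This recalls the way disorder prevents phase coexistence in Aizenman and Wehr (1990), although the argument is different.

Write $\omega=(s,\omega')$ with $s=S_0$. Let $p$ be the conditional density of $S_0$ given $\omega'$, and let $\Pi=\{p>0\}$. The vector $v(\omega)$ does not depend on $s$. Let $Y_n(s)$ denote $X_n(v)$ as a function of $s$. It is nondecreasing and 1-Lipschitz, so $u_n=Y_n'(S_0)\in[0,1]^K$ exists w.p.1.

LEMMA 5.1. *For every event $E$ and measurable $\iota:\Omega\to\{1,\dots,K\}$, the sequence $\mathbb E[1_E\,u_n^{\iota(T^n\omega)}]$ has a limit, which does not depend on $\iota$.*

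PROOF. Let $\omega^*=(s^*,\omega')$, where $s^*$ is a conditionally independent copy of $s$. Both $\omega$ and $\omega^*$ have law $P$. Approximating $v$ in probability by functions of finitely many inputs shows that $v(T^n\omega)-v(T^n\omega^*)\to0$ in probability. Hence $\operatorname{sp}(Y_n(s)-Y_n(s^*))$, which is nonincreasing for $n\ge1$, tends to $0$ w.p.1.

For almost every $\omega'$ we can thus fix $s^*$ so that this convergence holds for almost every $s\in\Pi$. By (2.1), the function
$$\Gamma(s)=\lim_n\max(Y_n(s)-Y_n(s^*))$$
exists and is nondecreasing and 1-Lipschitz. Each coordinate of $Y_n-Y_n(s^*)$ tends to $\Gamma$ almost everywhere on $\Pi$. Every locally uniform limit point of that coordinate therefore has derivative $\Gamma'$ almost everywhere on $\Pi$.

It follows that $(Y_n^i)'\to\Gamma'$ in the weak-star topology of $L^\infty(\Pi)$. In particular,

$$\mathbb E[1_Eu_n^i\mid\omega']\to\int1_E(s,\omega')\,\Gamma'(s)p(s)\,ds\quad\text{for every }i.\tag{5.1}$$

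Finally, approximate $\iota$ by a function of finitely many inputs. For large $n$, $\iota(T^n\omega)$ then equals a function of $\omega'$ outside an event of arbitrarily small probability. The lemma follows from (5.1). □

PROOF OF THEOREM 5.1. Let $\kappa$ be the limit in Lemma 5.1 for $E=\Omega$. The family indexed by $\sigma$ satisfies A1 and has the regime $v$. By Rademacher's theorem and C1, its sample derivative in direction $\pm1$ is w.p.1 equal to $\pm N_n$, where
$$N_n=\sum_{k<n}u_{n-k}\circ T^k.$$
Lemma 5.1 gives $\mathbb E[N_n^{\iota(T^n\omega)}]/n\to\kappa$ for every $\iota$. Taking for $\iota$ each of the two coordinates of Lemma 3.1(a) shows that $\rho^+=\rho^-=\kappa$ in direction $+1$. Hence $N_n/n\to\kappa$ w.p.1, and $\tilde\gamma'(0)=\kappa$ by Proposition 3.1. From now on assume $\kappa>0$.

(a) Suppose $\rho^+>\rho^-$ for some direction $d$ of $\theta$. Choose measurably the coordinates $\iota^\pm$ of Lemma 3.1(a). Let $z$ be a limit point of $\hat D_k(\omega)/k$, so that $\rho^-\le z\le\rho^+$. Let $z_n$ be the derivative of $F^n_\omega$ at $v$ in direction $z$.

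The vector $\hat D_{k+n}(T^n\omega)/k$ is the derivative of $X_n(\cdot,\cdot)$ at $(v,\theta_0)$ in direction $(\hat D_k(\omega)/k,\,d/k)$. Passing to the limit, coordinate $\iota^\pm(T^n\omega)$ of $z_n$ equals $\rho^\pm$.

If $h'(v;z)<\rho^+$, there is $\varepsilon>0$ such that $h(v+tz)\le h(v)-\varepsilon t+t\rho^+$ for small $t$. Since also $v+tz\le v+t\rho^+$, we get
$$F^n_\omega(v+tz)\le Y_n(S_0-\varepsilon t)+t\rho^+.$$
Thus $z_n\le\rho^+-\varepsilon u_n$, and $u_n^{\iota^+(T^n\omega)}=0$ for all $n\ge1$. Otherwise $h'(v;z)>\rho^-$, and symmetrically $u_n^{\iota^-(T^n\omega)}=0$ for all $n\ge1$.

Apply Lemma 5.1 to the event on which the first conclusion holds, and to its complement. This yields $\kappa=0$, a contradiction. So $v$ is balanced, and Proposition 3.1 applies.

(b) Let $w_n=X_n(x)-X_n(v)$, and suppose that $\lim\operatorname{sp}(w_n)>2\delta>0$ on an event $E$ of positive probability. Let $\eta(\omega)\in[0,\delta]$ be the smaller of
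$$\lim_n\min\big(Y_n(S_0)-Y_n(S_0-\delta)\big)\quad\text{and}\quad\lim_n\min\big(Y_n(S_0+\delta)-Y_n(S_0)\big).$$
On $E$, the difference $h(X_k(x),V_k)-h(X_k(v),V_k)$ is at most $\max w_k-\delta$ or at least $\min w_k+\delta$.

In the first case, let $X_n^-$ be the trajectory from $v$ with $S_k$ lowered by $\delta$. Then $X_n(x)\le X_n^-+\max w_k$ for $n>k$, that is, $X_n(v)-X_n^-\le\max w_k-w_n$. Hence $\eta(T^k\omega)\le\max w_k-\lim_n\max w_n$. In the second case, similarly, $\eta(T^k\omega)\le\lim_n\min w_n-\min w_k$.

So $\eta\circ T^k\to0$ on $E$, and the ergodic theorem gives $\eta=0$ w.p.1. By monotonicity of $Y_n$, for almost every $s\in\Pi$ the function $\Gamma$ equals $\Gamma(s)$ almost everywhere on $\Pi\cap[s-\delta,s]$ or on $\Pi\cap[s,s+\delta]$. Lebesgue's density theorem gives $\Gamma'=0$ almost everywhere on $\Pi$. By (5.1), $\kappa=0$, again a contradiction.

(c) We absorb the difference between two initial states by slightly altering the durations. Fix $L$, and condition on everything except $S=(S_0,\dots,S_{L-1})$. For an initial state $y$, let $\beta_y(S)\in\mathbb R^L$ list the completion epochs of the activity. Then
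$$X_L(y)=\Psi(y,\beta_y(S)),$$
where $\Psi$ is a min-max-plus map that does not depend on $S$.

The $j$th completion epoch is $S_j$ plus a topical function of $y$ and the earlier epochs. So $\beta_y$ is a bijection preserving Lebesgue measure, and both $\beta_y$ and $\beta_y^{-1}$ are 1-Lipschitz in $y$.

In particular $b=\beta_v(S)$ has a density. W.p.1, therefore, no term $b_j+c$ of $\Psi$ ties at $(v,b)$ with a term in another variable. Near $(v,b)$, each component $\Psi^i$ is then either of the form $b_j+c$ or a function of the initial state alone. The latter implies $N_L^i=0$.

Let $\varepsilon>0$. Since $N_L/L\to\kappa>0$, we can choose $L$ and $\delta>0$ such that, with probability at least $1-\varepsilon$,

$$\Psi(y,b')=\Psi(v,b')\quad\text{whenever }\|y-v\|\le\delta\text{ and }\|b'-b\|\le\delta.\tag{5.2}$$

Now start from $x$ at time $-k$, and let $y$ be the state at time $0$, shifted by a scalar so that $\min(y-v)=0$. It depends only on the past. By (b), $\|y-v\|\to0$ in probability as $k\to\infty$. Form $\tilde\omega$ by replacing $S$ with $\Theta(S)$, where $\Theta=\beta_v^{-1}\circ\beta_y$.

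The map $\Theta$ preserves Lebesgue measure and moves points by at most $\|y-v\|$. Approximating the conditional density of $S$ in $L^1$ by continuous functions of compact support shows that the law of $\tilde\omega$ tends to $P$ in total variation. For large $k$, then, with probability at least $1-2\varepsilon$, we have (5.2), $\|y-v\|\le\delta$, and the convergence in (a) at $\tilde\omega$.

On this event the trajectory from $y$ under $\omega$ meets the trajectory from $v$ under $\tilde\omega$ at time $L$. From then on their derivatives obey the same nonexpansive recursion (2.2), so they differ by a bounded amount. By stationarity, the probability of convergence in (c) does not depend on the starting time. As $\varepsilon$ is arbitrary, that probability is one. □

Following Homem-de-Mello (2001), call a function *subdifferentiable* at a point if its directional derivative there is convex. Its subdifferential is the compact convex set with that support function.

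COROLLARY 5.1. *Assume* A1, A2, C1 *and $\kappa>0$, and let the components of $\varphi(\cdot,\cdot,u)$ be subdifferentiable at every $(x,\theta_0)$. Then w.p.1, $n^{-1}\partial_\theta X_n^i(v,\theta_0)\to\partial\gamma(\theta_0)$ in the Hausdorff metric for each $i$. If $g$ and $h$ are min-max-plus, any fixed $x$ may replace $v$.*

PROOF. By (2.2) and monotonicity, each $D_n^i$ is sublinear in $d$. Uniform convergence of support functions on the unit sphere is Hausdorff convergence. □

REMARK. Here is a test for $\kappa>0$ in the min-max-plus case. Suppose $S_0$ is integrable, and that every term of $F_\omega$ is $x^j+c$ or $x^j+c+S_0$ with $c\le\bar c(V_0)$, where $\bar c(V_0)$ is integrable. W.p.1, $X_n^i(v)$ is a coordinate of $v$, plus one such $c$ per period, plus $N_n^i$ of the $S_k$. If $\kappa=0$, the last contribution is $o(n)$. Hence $\gamma(\theta_0)>\mathbb E\bar c(V_0)$ implies $\kappa>0$.

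**6. Examples.** In the first two examples $\theta$ is real and $\theta_0=0$. Their constants can be made positive by adding a common integer, which only shifts $\gamma$.

(1) *Every coordinate can be wrong.* Put $y=\max(x^1+\theta,x^2)$ and toss a fair coin. The next state is
$$\big(y,\ \max(x^2,y-1)\big)\ \text{on heads},\qquad\big(\min(y,x^2+1),\ x^2\big)\ \text{on tails}.$$
After each step $x^1-x^2\in[0,1]$, so Theorem 4.1 applies. For $\theta>0$ this difference reaches $1$ and stays there. Both coordinates then gain $\theta$ on heads and nothing on tails, so $\gamma'(0;1)=1/2$.

Starting from $(0,0)$ gives $D_n/n=(1,0)$. Starting from $(1,0)$, both coordinates of $D_n$ count the heads, and the limit is correct.

(2) *Arbitrary real durations can destroy the derivative.* Fix $\alpha\in(0,1)$, and let $\xi_n$ be iid, equal to $\alpha$ or $-1$ with equal probabilities. The state is $(x,a,b,\bar x,\bar a,\bar b)$. One step consists of the following operations, in order.

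1. Set $a\leftarrow\max(x,\min(a+\xi_n,x+2))$ and $b\leftarrow\min(x,\max(b-\xi_n,x-2))$. Do the same with the barred variables.
2. Add $\theta$ to $x$, $a$ and $b$.
3. Set $\bar x\leftarrow\max(\bar x,\min(a-\tfrac12,b+\tfrac12))$ and $x\leftarrow\min(x,\max(\bar a-\tfrac13,\bar b+\tfrac13))$.
4. Set $x\leftarrow\max(x,\bar x-1)$.

Each step leaves $x-\bar x$ in $[-1,2]$, and operation 1 puts the other variables within $2$ of $x$ or $\bar x$. Thus the spread from the state $0$ is bounded uniformly for $|\theta|\le1$. All hypotheses of Theorem 4.1 hold except integrality.

Let $\Sigma_n$ be the stationary solution of $\Sigma_{n+1}=\max(0,\min(\Sigma_n+\xi_n,2))$. It is a function of the past, since two consecutive steps $-1$ reset it to $0$. At $\theta=0$ the vector $(0,\Sigma_0,-\Sigma_0,0,\Sigma_0,-\Sigma_0)$ is a regime, and it is even regenerative. So $\gamma(0)=0$. In this regime operation 4 is inactive, and operation 3 reads
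$$\bar x\leftarrow\max\big(\bar x,\;x-|\Sigma_{n+1}-\tfrac12|\big),\qquad x\leftarrow\min\big(x,\;\bar x+|\Sigma_{n+1}-\tfrac13|\big).$$

Let $\alpha=p/q$ in lowest terms. Then $\Sigma_n\in q^{-1}\mathbb Z$. Every multiple of $1/q$ in $[0,1)$ has positive probability: start from $0$, add $\alpha$ when below $1$, and subtract $1$ otherwise. We compute derivatives in direction $+1$, using the fact that the gaps between occurrences of an event of positive probability are $o(n)$.

If $q$ is a power of $2$, then $\Sigma_n$ visits $1/2$ but never $1/3$. The unbarred derivatives equal $n$. The derivative of $\bar x$ catches up with them at each visit to $1/2$. The derivatives of $\bar a$ and $\bar b$ equal values taken by that of $\bar x$ since the last time $\Sigma_k+\xi_k<0$. All six are therefore $n-o(n)$, and Proposition 3.1 gives $\gamma'(0;1)=1$.

If $q$ is a power of $3$, then $\Sigma_n$ visits $1/3$ but never $1/2$. The barred derivatives vanish, and the derivative of $x$ returns to $0$ at each visit to $1/3$. The same reasoning shows that all six are $o(n)$, so $\gamma'(0;1)=0$.

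For fixed $\theta$, the cycle time is continuous in $\alpha$. Hence the set of $\alpha$ such that $\gamma(\theta)/\theta>1-1/k$ for some $\theta\in(0,1/k)$ is open, and it contains the dyadic rationals. The analogous set with $\gamma(\theta)/\theta<1/k$ is open and contains the triadic rationals. Since $0\le\gamma(\theta)\le\theta$ for $\theta>0$, Baire's theorem shows that

$$\liminf_{\theta\downarrow0}\frac{\gamma(\theta)-\gamma(0)}{\theta}=0,\qquad\limsup_{\theta\downarrow0}\frac{\gamma(\theta)-\gamma(0)}{\theta}=1$$

for a residual set of $\alpha$. By Theorem 4.1, in contrast, the derivative exists for every rational $\alpha$.

(3) *Jobs that need several servers.* Consider a saturated first-come, first-served system with $K$ servers (cf. Baccelli et al. 2026). Job $n$ holds $\nu_n$ servers for a time $\tau_n(\theta)\ge0$, with the regularity required by A1 and $\mathbb E\tau_0(\theta_0)>0$. The state lists the epochs at which the servers become free. One step sorts it and replaces the $\nu_n$ smallest coordinates by $x^{(\nu_n)}+\tau_n(\theta)$, where $x^{(\nu)}$ is the $\nu$th smallest. This map is min-max-plus and in general not convex.

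As in Kiefer and Wolfowitz (1955), $Z_n=\sum_i(\max X_n-X_n^i)$ satisfies $Z_{n+1}\le\max(Z_n-\tau_n,K\tau_n)$. Iterating and using the ergodic theorem gives A2.

Suppose that at $\theta_0$ the jobs of one class have durations $S_n$ as in C1, while the other durations are arbitrary. Counting work gives $\gamma(\theta_0)\ge\mathbb E[\nu_0\tau_0]/K$. By the last remark, Theorem 5.1(c) applies whenever
$$\mathbb E[\nu_0\tau_0]>K\,\mathbb E[\tau_0;\ \text{job }0\text{ is outside that class}].$$

The derivative process need not have a steady state here. Take $K=2$, $\nu_n=1$ and $\tau_n=S_n+\theta$ at $\theta_0=0$, with iid exponential $S_n$. The coordinates of $D_n$ count the jobs of the two servers, and their difference is, up to sign, eventually a simple random walk.

**7. Concluding remarks.** For stable recursions satisfying A1, we have found two conditions that replace convexity and regeneration at kinks of the cycle time. Integer durations with locally uniform tightness produce a balanced regime, although other regimes may give wrong answers. An influential activity with a density forces the regime to be unique up to scalars, and balanced. Example 2 shows that stability alone is not enough.

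Our results concern cycle times rather than general steady-state means, and they give no rates of convergence. The set $\Lambda$ grows exponentially with $K$, so an efficient search for $x^*$ would be useful. We also do not know whether, for min-max-plus systems with finitely valued iid inputs and bounded spread, the sample-path derivative is consistent at almost every parameter.
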